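\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\N}{\mathbb N}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Approximate controllability under sampling of linear difference delay equations with distributed delays: frequency criteria and a critical period}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
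\maketitle

\begin{abstract}
We study the $L^q$ approximate controllability, in free time, of linear difference delay equations with distributed delays driven by sampled controls. Outside a countable set of sampling periods, two conditions on the characteristic matrix are necessary and sufficient for controllability with some hold function. They do not suffice for the zero-order hold, so the Kalman--Ho--Narendra theorem fails. For single-input equations satisfying them, with commensurate delays, a kernel of bounded variation and a nondegenerate difference part, we compute a critical period: $L^2$ controllability holds for all but countably many shorter periods and fails for almost all longer ones. If the roots of the difference part have infinitely many real parts, the kernel is piecewise polynomial, and the delays and breakpoints are Diophantine, then controllability fails for almost every period, for any number of inputs and any polynomial hold.
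\end{abstract}

\section{Introduction}

This paper concerns the effect of sampling on the control system
\begin{equation}\label{sys}
x(t)=\sum_{j=1}^N A_jx(t-\Lambda_j)+\int_0^{\Lambda_N}g(s)x(t-s)\,ds+Bu(t).
\end{equation}
Here $x(t)\in\R^d$, $u(t)\in\R^m$, $0<\Lambda_1<\dots<\Lambda_N$, the matrices $A_j$ and $B$ are real, and $g\in L^\infty([0,\Lambda_N],\R^{d\times d})$. The state belongs to $L^q([-\Lambda_N,0],\R^d)$ with $q\in[1,+\infty)$.

Such equations represent one-dimensional hyperbolic systems \cite{AD}. Their controllability by arbitrary $L^q$ inputs was studied in \cite{CMS,CFMS} for $g=0$. Fueyo \cite{F1,F2} treated distributed delays through the realization theory of Yamamoto \cite{Y}, and \cite{F1} closes with the problem of implementing the controls in practice. A digital controller updates finitely many numbers once per period $h$. Usually it keeps the input constant between updates, which is called the \emph{zero-order hold}. One must therefore know whether controllability survives this restriction.

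In finite dimension the answer is the theorem of Kalman, Ho and Narendra \cite{KHN}: controllability survives whenever $p\mapsto e^{hp}$ is one-to-one on the spectrum together with $0$. This excludes only countably many periods. In infinite dimension, the sampled-data literature deals mainly with stabilization, see \cite{LRT,L,W}. Completeness of the iterates of a vector is understood for reductive normal operators \cite{ACCMP}. For diagonal operators it can be destroyed by the null series of Wolff \cite{Wo,We,BSZ,Si}. We know of no earlier work deciding whether this obstruction occurs for delay equations.

We prove three results. Let
\[
H_0(p)=I_d-\sum_{j=1}^NA_je^{-p\Lambda_j},\qquad H(p)=H_0(p)-\int_0^{\Lambda_N}g(s)e^{-ps}\,ds,
\]
and consider the conditions
\begin{enumerate}
\item[(a)] $\rank[H(p),B]=d$ for every $p\in\C$;
\item[(b)] the entire function $\det H$ has exponential type $d\Lambda_N$.
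\end{enumerate}
Condition (b) is the classical condition for the completeness of eigenfunctions \cite{Y,HV}. It holds if $A_N$ is invertible.

First, Theorem~\ref{th:generic} applies to every system \eqref{sys}. For all but countably many $h$, conditions (a) and (b) are necessary and sufficient for approximate controllability with some hold function, in the sense of \cite{K}, and then a Baire-generic hold function works.

Second, the zero-order hold has a critical period. Assume (a), (b), that the delays are commensurate and that $\det H_0$ has simple zeros. Assume also that $m=1$, that $g$ has bounded variation and that $\rank[H_0(p),B]=d$ for all $p$. Theorem~\ref{th:critical} gives an explicit $h_*\in(0,+\infty]$ such that $L^2$ approximate controllability holds for all but countably many $h<h_*$ and fails for almost every $h>h_*$. For example,
\begin{equation}\label{ex1}
x(t)=x(t-1)+c\int_0^{1/4}x(t-s)\,ds+u(t)\qquad\text{has}\qquad h_*=\frac{2\pi}{|c|}.
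\end{equation}
This equation is exactly controllable by arbitrary inputs. The threshold is caused by the distributed delay, since $h_*=+\infty$ when $g=0$.

Third, fast sampling may not help at all. Suppose that the zeros of $\det H_0$ have infinitely many real parts, that $g$ is piecewise polynomial (possibly zero), and that the delays and breakpoints satisfy a Diophantine condition. Theorem~\ref{th:loss} shows that, for almost every $h$, no matrix $B$ and no polynomial hold give approximate controllability in any $L^q$. This applies to the example with delays $1$ and $\pi$ in \cite{F1}.

Sections~\ref{sec:not} and~\ref{sec:pre} contain the notation and a duality statement. Section~\ref{sec:generic} treats general holds. Section~\ref{sec:null} proves two lemmas on null series of exponentials, from which Section~\ref{sec:critical} derives the critical period. Section~\ref{sec:loss} treats incommensurate delays.

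\section{Notation}\label{sec:not}

We write $\N=\{0,1,\dots\}$, $x^\pm=\max(\pm x,0)$, and $q'$ for the exponent conjugate to $q$. In estimates, $c$ and $C$ are positive constants that may change from line to line. Vertical strips have finite width. Functions given on an interval are extended by zero. The Laplace transform of a measure $\alpha$ is $\widehat\alpha(p)=\int e^{-pt}\alpha(dt)$, and $r(\alpha)$ is the supremum of its support. Put
\[
M=\delta_0I_d-\sum_{j=1}^N A_j\delta_{\Lambda_j}-g,\qquad \Delta=\det H,\qquad \Delta_0=\det H_0,
\]
\[
\mathcal Z=\{p:\Delta(p)=0\},\qquad \Sigma=\{\Re p:\Delta_0(p)=0\}.
\]
The points of $\mathcal Z$ are called \emph{roots}. The set $\Sigma$ is bounded. We have $\widehat M=H$. With determinants taken for the convolution product, (b) means that $r(\det M)=d\Lambda_N$.

For $c_+>0$ large enough, the Neumann series gives a convolution inverse $M^{-1}$ supported in $\R_+$ such that $e^{-c_+t}M^{-1}$ is a finite measure. In particular $H^{-1}$ is bounded on $\Re p\ge c_+$.

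Besides Titchmarsh's theorem $r(\alpha*\beta)=r(\alpha)+r(\beta)$ for compactly supported scalar measures, we use three classical facts.
\begin{enumerate}
\item[(F1)] Let $\alpha$ and $\beta\ne0$ be compactly supported scalar measures, with $\supp\alpha$ in the convex hull of $\supp\beta$. If $\widehat\alpha/\widehat\beta$ is entire, it has exponential type zero. This is the addition of indicators for functions of completely regular growth \cite[Chapters III and V]{Le}.
\item[(F2)] Let $(p_k)$ lie in a vertical strip, with a bounded number of terms in each unit disc. Let $I$ be a bounded interval and $1\le s\le2$. Then $\psi\mapsto(\widehat\psi(p_k))$ is bounded from $L^s(I)$ to $\ell^{s'}$, and $(a_k)\mapsto\sum a_ke^{p_kt}$ is bounded from $\ell^s$ to $L^{s'}(I)$. The bounds depend only on $I$, the strip and that number. This is the Plancherel--P\'olya inequality, interpolated with the case $s=1$.
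\item[(F3)] Let $E$ be a multiset in a vertical strip whose imaginary parts have upper uniform density less than $\ell/(2\pi)$. Then $\widehat w$ vanishes on $E$, with multiplicities, for some nonzero $w\in C_c^\infty(0,\ell)$. This follows from \cite{BM}.
\end{enumerate}

\section{Controllability definitions and prerequisites}\label{sec:pre}

As in \cite{Y,F1}, the system starts at rest and the input acts during negative times. Thus $x=M^{-1}*Bu$, and the state reached is the restriction $x_0$ of $x$ to $[-\Lambda_N,0]$.

\begin{definition}
A \emph{hold} of period $h>0$ is a finite-dimensional subspace $\mathcal X$ of $L^q([0,h],\R)$. A \emph{sampled control} is a finite sum $u(t)=\sum_{n\ge1}u_n(t+nh)$ with $u_n\in\mathcal X^m$. Let $\mathcal R(\mathcal X)$ be the space of states $x_0$ reached by sampled controls. System~\eqref{sys} is \emph{$L^q$ approximately controllable with the hold $\mathcal X$} if $\mathcal R(\mathcal X)$ is dense in $L^q([-\Lambda_N,0],\R^d)$.

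If $\mathcal X=\R\chi$, we call $\chi$ a \emph{hold function}. The \emph{polynomial hold of order $\nu$} consists of all polynomials of degree at most $\nu$. The zero-order hold is the case $\nu=0$.
\end{definition}

The control time must be free, because the states reached in a given time form a finite-dimensional space.

\begin{definition}
The period $h$ is \emph{nonpathological} if $p\mapsto e^{hp}$ is one-to-one on $\mathcal Z\cup\{0\}$.
\end{definition}

All but countably many periods are nonpathological.

An \emph{adjoint solution} is a function $\varphi\in L^{q'}_{\rm loc}(\R,\C^{1\times d})$, zero on $\R_-$, such that $\psi=\varphi*M$ vanishes on $(\Lambda_N,+\infty)$. For instance, if $a_pH(p)=0$ and $\sum a_pe^{pt}$ converges in $L^{q'}_{\rm loc}(\R)$, then the restriction of the sum to $\R_+$ is an adjoint solution.

\begin{proposition}\label{prop:dual}
System~\eqref{sys} is $L^q$ approximately controllable with the hold $\mathcal X$ if and only if no nonzero adjoint solution satisfies
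\begin{equation}\label{orth}
(\varphi B*\chi)(nh)=0,\qquad n\in\N,\ \chi\in\mathcal X.
\end{equation}
\end{proposition}

\begin{proof}
The map $\psi\mapsto\varphi=\psi*M^{-1}$ is a bijection from $L^{q'}([0,\Lambda_N],\C^{1\times d})$ onto the adjoint solutions, and
\[
\langle\psi,x_0\rangle:=\int_0^{\Lambda_N}\psi(s)x(-s)\,ds=(\varphi B*u)(0).
\]
So \eqref{orth} says that $\psi$ annihilates $\mathcal R(\mathcal X)$. Apply the Hahn--Banach theorem, taking real and imaginary parts.
\end{proof}

The next two lemmas adapt standard arguments on small solutions \cite{Y,HV}.

\begin{lemma}\label{lem:nec}
If System~\eqref{sys} is $L^q$ approximately controllable with some hold, then \textup{(a)} and \textup{(b)} hold.
\end{lemma}

\begin{proof}
If $v\ne0$ and $v[H(p),B]=0$, then $\varphi=ve^{pt}1_{\R_+}$ satisfies \eqref{orth}. This proves (a).

Suppose that (b) fails. Let $k$ be the largest integer such that some $k\times k$ minor $\alpha$ of $M$ has $r(\alpha)=k\Lambda_N$, the empty minor being $\delta_0$. Then $k<d$. For some $\eps>0$, all minors of size $k+1$ vanish beyond $(k+1)\Lambda_N-\eps$. Add one row to those defining $\alpha$. The signed $k\times k$ minors of the resulting $(k+1)\times k$ matrix, completed by zeros, form a row $w$ with $r(w)=k\Lambda_N$. Each entry of $w*M$ is zero or, up to sign, a minor of size $k+1$.

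For $a\in(0,\eps)$, take $\phi_a\in C_c^\infty(\R)$ with $r(\phi_a)=a-k\Lambda_N$, and put $\varphi_a=(\phi_a*w)1_{\R_+}$. Both $\phi_a*w*M$ and $((\phi_a*w)1_{\R_-})*M$ vanish beyond $\Lambda_N$, so $\varphi_a$ is an adjoint solution. Titchmarsh's theorem gives $r(\varphi_a)=a$. The $\varphi_a$ therefore span an infinite-dimensional space of functions supported in $[0,\eps]$. On this space \eqref{orth} is a finite set of linear conditions, so it has a nonzero solution.
\end{proof}

\begin{lemma}\label{lem:entire}
Assume \textup{(a)} and \textup{(b)}. If $\psi\in L^{q'}([0,\Lambda_N],\C^{1\times d})$ and $\widehat\psi H^{-1}B$ is entire, then $\psi=0$.
\end{lemma}

\begin{proof}
Let $F=\widehat\psi H^{-1}$. The function $F[H,B]$ is entire, and by (a) the matrix $[H,B]$ has a holomorphic right inverse near each point. Hence $F$ is entire. Now $F\Delta$ is the transform of $\psi*\adj M$, which is supported in $[0,d\Lambda_N]$. By (b) and (F1), $F$ has type zero. Being bounded on $\Re p\ge c_+$, it is constant. It tends to zero as $p\to+\infty$, so $\psi=0$.
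\end{proof}

\section{Frequency criterion for general holds}\label{sec:generic}

We need a density lemma in the spirit of Schwartz's theory of mean-periodic functions \cite{Sch}.

\begin{lemma}\label{lem:dense}
Let $E$ be as in \textup{(F3)} with $\ell=h$, and invariant under conjugation. The real functions $\chi\in C_c^\infty(0,h)$ such that $\widehat\chi$ vanishes at all but finitely many points of $E$, with multiplicities, are dense in $L^q([0,h],\R)$.
\end{lemma}

\begin{proof}
The space $\mathcal I$ of complex functions with this property is invariant under conjugation, so it suffices to show that $\mathcal I$ is dense. Let $f\in L^{q'}(0,h)$ satisfy $(f*\chi)(h)=0$ for all $\chi\in\mathcal I$. Take $w$ from (F3), translated so that the convex hull of its support is $[0,\ell']$, with $\ell'<h$.

If $\widehat w(p)/(p-s)^j$ is entire, it is the transform of a smooth function $w_{s,j}$ supported in $[0,\ell']$. The translates of $w_{s,j}$ by $a\in(0,h-\ell')$ belong to $\mathcal I$, so $f*w_{s,j}=0$ on $(\ell',h)$. In particular $f*w=k_0+k_1$, with $k_0$ supported in $[0,\ell']$ and $k_1$ in $[h,h+\ell']$. Each $k_i$ is $(\partial_t-s)^j$ applied to the corresponding part of $f*w_{s,j}$. Thus $\widehat k_i/\widehat w$ is entire.

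By (F1), $\widehat f=F_0+e^{-hp}F_1$ with $F_0$ and $F_1$ of type zero. The Borel transform of $\widehat f$, which is $\int f(t)(s+t)^{-1}dt$, then extends holomorphically to $\C\setminus\{0,-h\}$. By Stieltjes inversion, $f=0$.
\end{proof}

\begin{theorem}\label{th:generic}
Let $h$ be nonpathological, with $h\notin\mathbb Q\Lambda_1+\dots+\mathbb Q\Lambda_N$. The following are equivalent.
\begin{enumerate}
\item Conditions \textup{(a)} and \textup{(b)} hold.
\item System~\eqref{sys} is $L^q$ approximately controllable with some hold of period $h$.
\item System~\eqref{sys} is $L^q$ approximately controllable with every hold function in a dense $G_\delta$ subset of $L^q([0,h],\R)$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:nec}, it remains to show that 1 implies 3. For $p_0\in\mathcal Z$, let $\mathcal G(p_0)$ be the set of $\chi$ such that $\widehat\psi H^{-1}B$ is regular at $p_0$ for every real $\psi$ annihilating $\mathcal R(\R\chi)$.

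Regularity at $p_0$ means that $\psi$ annihilates finitely many fixed real states $e_i$. Hence $\mathcal G(p_0)$ is defined by the equations $\dist(e_i,\mathcal R(\R\chi))=0$. These distances are infima of continuous functions of $\chi$, so $\mathcal G(p_0)$ is a $G_\delta$ set. By Baire's theorem and Lemma~\ref{lem:entire}, it suffices to prove that each $\mathcal G(p_0)$ is dense.

\emph{Step 1: a corridor containing few roots.} Put $\omega=2\pi/h$ and $\Lambda=(\Lambda_1,\dots,\Lambda_N)$. Let $\mathbb G$ be the closure of $\Z\omega\Lambda$ in $(\R/2\pi\Z)^N$, with its Haar probability measure. For $\vartheta\in\mathbb G$, set
\[
\Delta_\vartheta(p)=\det\Big(I_d-\sum_jA_je^{-i\vartheta_j}e^{-p\Lambda_j}\Big).
\]
For $n\in\Z^N$, the relation $n\cdot\Lambda\in h\Z$ forces $n\cdot\Lambda=0$. Hence $\mathbb G$ is the closure of $\R\Lambda$, a connected torus. The analytic function $\vartheta\mapsto\Delta_\vartheta(p_0)$ is not identically zero on $\mathbb G$, because $\Delta_0$ cannot vanish on a line. Its zero set is therefore null.

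Each $\Delta_\vartheta$ has countably many zeros. By Fubini's theorem, there is a segment $\Gamma$ from $p_0$ to the line $\Re p=c_++1$ such that the compact set
\[
\{\vartheta\in\mathbb G:\Delta_\vartheta\text{ has a zero on }\Gamma\}
\]
is null. Let $U$ be a closed neighbourhood of this set of measure less than $\eps$. Write $\Gamma_\eta$ for the open $\eta$-neighbourhood of $\Gamma$. For some $\eta\in(0,1/3)$ we have $|\Delta_\vartheta|\ge\eta$ on $\Gamma_{3\eta}$ whenever $\vartheta\notin U$.

Let $f_k=\Delta(\cdot+ik\omega)$. By the Riemann--Lebesgue lemma, $f_k-\Delta_{k\omega\Lambda}\to0$ locally uniformly as $|k|\to\infty$. So the $f_k$ and the $\Delta_\vartheta$ form a compact family $\mathcal F$ of nonzero entire functions. Its members have at most $n_0$ zeros in $\Gamma_1$, with $n_0$ independent of $\eps$. For large $|k|$, the function $f_k$ can vanish in $\Gamma_{3\eta}$ only if $k\omega\Lambda\in U$.

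Let $E$ be the multiset of roots lying in $\Gamma_{3\eta}+i\omega\Z$ or in its conjugate. By unique ergodicity of the rotation of $\mathbb G$, its upper uniform density is at most $2n_0\eps/\omega$. We choose $\eps$ so small that Lemma~\ref{lem:dense} applies.

\emph{Step 2: continuation along the corridor.} Let $\chi$ be as in Lemma~\ref{lem:dense}, with $\widehat\chi(p_0)\ne0$. Such functions are still dense. Let $\psi$ annihilate $\mathcal R(\R\chi)$, and put $Y=\varphi B*\chi$. Then $\widehat Y=\widehat\chi\,\widehat\psi\,(\adj H)B/\Delta$. For large $|k|$, the function $\widehat Y(\cdot+ik\omega)$ is holomorphic in $\Gamma_{3\eta}$, and its product with $f_k$ is $O(k^{-2})$ there.

For $f\in\mathcal F$ and $F$ holomorphic in $\Gamma_{3\eta}$, we have $\sup_{\Gamma_\eta}|F|\le C\sup_{\Gamma_{3\eta}}|fF|$. Indeed, one applies the maximum principle on a set $\Gamma_{\eta'}$, $\eta<\eta'<2\eta$, whose boundary contains no zero of $f$. The same set serves for nearby $f$, and $\mathcal F$ is compact.

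Consequently $\sum_k\widehat Y(p+ik\omega)$ is meromorphic in $\Gamma_\eta$. For $\Re p>c_+$, Poisson's formula identifies it with $h\sum_nY(nh)e^{-nhp}=0$. It thus vanishes identically. The terms with $k\ne0$ are regular at $p_0$, as $h$ is nonpathological. So $\widehat Y$ is regular at $p_0$, and $\chi\in\mathcal G(p_0)$.
\end{proof}

\begin{remark}
We do not use the criterion of \cite{F1}. The condition $\rank[A_N,B]=d$, stated there as necessary for approximate controllability, need not hold when $g\ne0$. Take $N=1$, $\Lambda_1=1$, $A_1=0$, $g\equiv\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ and $B=(0,1)^T$. A left null vector of $H(p)$ is a multiple of $(1,\pm1)$, and $\det M=\delta_0-1_{[0,1]}*1_{[0,1]}$. So (a) and (b) hold, and Theorem~\ref{th:generic} gives approximate controllability from the origin.
\end{remark}

\section{Null series of exponentials}\label{sec:null}

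Throughout this section, $\eps_k>0$, $\eps_k\to0$, and $(\tau_k)$ is a real sequence with $|\tau_k|\ge1$ and $\inf_{k\ne l}|\tau_k-\tau_l|>0$. We set
\begin{equation}\label{dens}
z_k=e^{h(-\eps_k+i\tau_k)},\qquad \mathsf D=\liminf_{\eps\to0^+}\frac1{\log(1/\eps)}\sum_{\eps_k>\eps}\eps_k.
\end{equation}
Brown, Shields and Zeller \cite{BSZ} characterized the existence of nonzero summable solutions of $\sum a_kz_k^n=0$, $n\in\N$. The control problem in $L^2$ requires instead $(\tau_ka_k)\in\ell^2$. The next two lemmas locate the threshold for this at $h\mathsf D=1/2$. The value $1/2$ is also the critical density for the Bergman space \cite{Se}. Our use of Blaschke products with averaged arguments is inspired by the work on random zero sets in \cite{LB,Bo}. Here the arguments are not independent, since they depend on the single parameter $h$.

\begin{lemma}\label{lem:unique}
Let $q\ge2$ and $h\mathsf D<1/q$, and assume that the $z_k$ are distinct. If $(\tau_ka_k)\in\ell^q$ and $\sum_ka_kz_k^n=O(r_0^n)$ for some $r_0\in(0,1)$, then $a_k=0$ whenever $|z_k|>r_0$.
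\end{lemma}

\begin{proof}
By H\"older's inequality, $(a_k)\in\ell^1$. Suppose that $a_{k_0}\ne0$ and $r_0<r_1<|z_{k_0}|$. By Cauchy's estimates and the Hahn--Banach theorem, there is a finite measure $\mu_1$ on the circle $|z|=r_1$ such that $\mu_0=\sum a_k\delta_{z_k}-\mu_1$ annihilates all polynomials. By dominated convergence, $\mu_0$ annihilates all bounded holomorphic functions on the unit disc.

Fix $\eta>0$. The points $z_k$ with $k\ne k_0$ and $\eps_k<|\tau_k|^{-1-\eta}$ are the zeros of a Blaschke product $\Psi$. Put $\mu=\Psi\mu_0$. The function $F(w)=\int(z-w)^{-1}d\mu(z)$ is meromorphic in $r_1<|w|<1$. Its poles are simple, lie among the $z_k$, and include $z_{k_0}$. Since $\mu$ annihilates polynomials,
\begin{equation}\label{cauchy}
w^nF(w)=\int\frac{z^n}{z-w}\,d\mu(z).
\end{equation}
With $\beta=1/(q(1+\eta))$, H\"older's inequality gives
\[
\int|z|^nd|\mu|\le C|z_{k_0}|^n+C\Big(\sum_k|\tau_k|^{-q'}e^{-q'hn|\tau_k|^{-1-\eta}}\Big)^{1/q'}\le Cn^{-\beta}.
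\]
On the annulus $e^{-2h/n}<|w|<e^{-h/n}$, the factor $|w|^{-n}$ is bounded, and the area mean of $|z-w|^{-1}$ is $O(\log n)$ uniformly in $z$. By \eqref{cauchy}, the mean of $|F|$ on some concentric circle of this annulus is at most $Cn^{-\beta}\log n$.

Jensen's formula for an annulus bounds the mean of $\log|F|$ on that circle from below by $-C-h\sum_{\eps_k>1/n}\eps_k$. By concavity of the logarithm,
\[
h\sum_{\eps_k>1/n}\eps_k\ge\beta\log n-\log\log n-C
\]
for all large $n$. Thus $h\mathsf D\ge\beta$, which is false for small $\eta$.
\end{proof}

\begin{lemma}\label{lem:exist}
Assume that $\mathsf D>0$ and that, for some $\kappa>0$ and some finite set $\Theta\subset\R$,
\begin{equation}\label{lattice}
\eps_k+\dist(\tau_k,\Theta+\kappa\Z)\le C/|\tau_k|.
\end{equation}
For almost every $h>0$ and every $\gamma\in(0,h\mathsf D)$, there is a nonzero sequence $(a_k)$ with $a_k=O(\eps_k^{1+\gamma})$ and $\sum_ka_kz_k^n=0$ for all $n\in\N$.
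\end{lemma}

\begin{proof}
Let $h$ range over a compact interval $I\subset(0,+\infty)$. We may discard any set of indices on which $\sum\eps_k$ converges, as this does not change $\mathsf D$. So assume that $\eps_k<\min(1/4,\pi/\max I)$. Let
\[
K_j=\{k:2^{-j-1}<\eps_k\le2^{-j}\},\qquad j\ge2.
\]
By \eqref{lattice}, $|\tau_k|\le C2^j$ on $K_j$, and $\#K_j\le C2^j$. We also discard the $k\in K_j$ with $|\tau_k|<2^j/j^2$. Outside a countable set of $h$, the $z_k$ are distinct.

\emph{Step 1: a mean square estimate.} Write $s_k=-\eps_k+i\tau_k$ and $s=-\xi+i\theta/h$ with $\xi>0$. The Green function of the disc has the expansion
\[
G_l(s):=\log\left|\frac{1-\overline{z_l}e^{hs}}{e^{hs}-z_l}\right|=h\min(\xi,\eps_l)+\sum_{n\ge1}\alpha_{n,l}(h)\cos n(\theta-h\tau_l),
\]
where $\alpha_{n,l}(h)=h\int_{|\xi-\eps_l|}^{\xi+\eps_l}e^{-nhu}du$. Define
\[
V_j=\sum_{l\in K_j}\big(G_l-h\min(\xi,\eps_l)\big),\qquad V=\sum_j|V_j|.
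\]
Write $\alpha_{n,l}(h)$ as its value at $\min I$ plus the integral of its derivative. Then (F2) and Minkowski's inequality give, uniformly in $n$,
\[
\int_I\Big|\sum_{l\in K_j}\alpha_{n,l}(h)e^{-inh\tau_l}\Big|^2dh\le C\sum_{l\in K_j}\|\alpha_{n,l}\|_{C^1(I)}^2.
\]
Moreover $\|\alpha_{n,l}\|_{C^1(I)}\le C\int_{|\xi-\eps_l|}^{\xi+\eps_l}e^{-cnu}du$, so
\[
\Big(\sum_n\|\alpha_{n,l}\|^2_{C^1(I)}\Big)^{1/2}\le C\int_{|\xi-\eps_l|}^{\xi+\eps_l}\frac{du}{\sqrt u}\le C\frac{\min(\xi,\eps_l)}{\sqrt{\max(\xi,\eps_l)}}.
\]
By Parseval's identity, $\int_I\int_0^{2\pi}V_j^2\,d\theta\,dh\le C\min\big((2^j\xi)^2,(2^j\xi)^{-1}\big)$. Summing the square roots over $j$, we obtain
\begin{equation}\label{L2}
\sup_{\xi>0}\int_I\int_0^{2\pi}V^2\,d\theta\,dh<+\infty.
\end{equation}

\emph{Step 2: clusters are small.} We claim that, for almost every $h$ and every arc $J\subset\R/2\pi\Z$ of length $2^{-j}$,
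\begin{equation}\label{cluster}
\#\{k\in K_j:h\tau_k\in J\}\le C_hj^{7/10}.
\end{equation}
Put $\alpha=h\kappa/(2\pi)$. By the Borel--Cantelli lemma, for almost every $h$,
\[
|n|\,|n\alpha-n'|\ge c_h\log^{-6/5}(2+|n|),\qquad n,n'\in\Z,\ n\ne0.
\]
Split $K_j$ into $O(\log j)$ classes according to the dyadic range $2^e\le|\tau_k|<2^{e+1}$ and to the element $\theta_0\in\Theta$ for which $\tau_k=\theta_0+\kappa n_k+O(2^{-e})$. Since $2^e\le C2^j$, the indices of one class counted in \eqref{cluster} give points of the unimodular lattice
\[
\{(2^{-e}n,\,2^e(n\alpha-n')):n,n'\in\Z\}
\]
in a square of bounded side. Each point arises boundedly often, as the $\tau_k$ are separated.

A shortest nonzero vector of this lattice has length $\lambda_1\ge c_hj^{-3/5}$. The lattice lies on parallel lines at distance $1/\lambda_1\ge c$ from each other, with spacing $\lambda_1$ on each line. The square thus contains at most $C_hj^{3/5}$ lattice points, which proves \eqref{cluster}.

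\emph{Step 3: exceptional indices.} Let $\mathcal D_k$ be the disc $|s-s_k|<\eps_k/2$. Call $k\in K_j$ \emph{bad} if one of the following holds:
\begin{enumerate}
\item[(i)] $\dist(h(\tau_k-\tau_l),2\pi\Z)<j^{-2}2^{-j}$ for some $l\ne k$ in $K_{j-1}\cup K_j\cup K_{j+1}$;
\item[(ii)] the mean of $V$ on $\mathcal D_k$ exceeds $j^{9/10}$.
\end{enumerate}
For a given $k\in K_j$, case (i) occurs on a set of $h\in I$ of measure $O(j^{-2})$. The sum of $\eps_k$ over the indices satisfying (i) therefore has a finite integral over $I$.

By \eqref{cluster}, the discs $\mathcal D_k$, $k\in K_j$, overlap at most $C_hj^{7/10}$ times modulo $2\pi i/h$. By the Cauchy--Schwarz inequality, the sum of $\eps_k$ over the $k\in K_j$ satisfying (ii) is at most
\[
C_hj^{7/10-18/10}W_j(h),\qquad W_j(h)=2^j\int_{2^{-j-2}}^{2^{-j+1}}\int_0^{2\pi}V^2\,d\theta\,d\xi.
\]
By \eqref{L2}, the series $\sum_jj^{-11/10}W_j(h)$ converges almost everywhere. Hence, for almost every $h$, the bad points $z_k$ are the zeros of a Blaschke product $\Psi$, with $\Psi(0)\ne0$. Fix such an $h$.

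\emph{Step 4: construction.} Let $\mathcal B_L$ be the finite Blaschke product with zeros $z_l$, $l\in K^L:=\bigcup_{j\le L}K_j$. Let $k\in K_j$, $j\le L$, be an index that is not bad, and let $l\ne k$.

If $G_l$ is harmonic in $\mathcal D_k$, then $G_l(s_k)$ equals its mean there. Otherwise $G_l+\log|s-s_l'|$ is harmonic in $\mathcal D_k$, where $s'_l\in\mathcal D_k$ is congruent to $s_l$ modulo $2\pi i/h$. In that case $l\in K_{j-1}\cup K_j\cup K_{j+1}$, and $G_l(s_k)$ exceeds its mean by at most $\log(\eps_k/|s_k-s'_l|)\le C\log j$. By \eqref{cluster}, this happens for at most $Cj^{7/10}$ indices $l$. Since $G_k\ge0$ and $\min(\xi,\eps_l)$ is concave in $\xi$,
\[
\sum_{l\in K^L\setminus\{k\}}G_l(s_k)\le h\sum_{l\in K^L}\min(\eps_k,\eps_l)+Cj^{9/10}.
\]
It follows that, uniformly in $L$,
\begin{align*}
\left|\frac{\mathcal B_L(0)}{\mathcal B_L'(z_k)}\right|
&=(1-|z_k|^2)\exp\Big(-h\sum_{l\in K^L}\eps_l+\sum_{l\in K^L\setminus\{k\}}G_l(s_k)\Big)\\
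&\le2h\eps_k\exp\Big(-h\sum_l(\eps_l-\eps_k)^++Cj^{9/10}\Big)\le C\eps_k^{1+\gamma}.
\end{align*}
The last step uses $\gamma<h\mathsf D$ and $\eps_k\,\#\{l:\eps_l>\eps_k\}\le C$.

Put $a_{k,L}=\Psi(z_k)\mathcal B_L(0)/\mathcal B_L'(z_k)$ for $k\in K^L$, and $a_{k,L}=0$ otherwise. Then $|a_{k,L}|\le C\eps_k^{1+\gamma}$ for all $k$, and this bound is summable. Integrate $z^n\Psi(z)\mathcal B_L(0)/\mathcal B_L(z)$ on circles of radius tending to $1$. The residue theorem gives
\[
\Big|\sum_ka_{k,L}z_k^n\Big|\le|\mathcal B_L(0)|\quad(n\ge0),\qquad \Big|\Psi(0)+\sum_ka_{k,L}z_k^{-1}\Big|\le|\mathcal B_L(0)|.
\]
Since $\sum\eps_k$ diverges, $\mathcal B_L(0)\to0$. A subsequence of $(a_{k,L})_k$ converges in $\ell^1$ to a sequence $(a_k)$ with the required properties. It is nonzero because $\sum a_kz_k^{-1}=-\Psi(0)$.
\end{proof}

\section{Critical period of the zero-order hold}\label{sec:critical}

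In this section we assume:
\begin{enumerate}
\item[(C)] the delays $\Lambda_j$ are commensurate, and the zeros of $\Delta_0$ are simple.
\end{enumerate}
Then $H_0$ has a period $i\kappa$, $\kappa>0$, and the zeros of $\Delta_0$ form finitely many disjoint progressions $\pi_a+i\kappa\Z$, possibly none. In vertical strips, $\Delta-\Delta_0\to0$ at infinity. By Rouch\'e's theorem, for large $|k|$ there is a simple root
\[
p_{a,k}=\pi_a+i\kappa k+o(1),\qquad |\Delta'(p_{a,k})|\ge c,
\]
and every vertical strip contains only finitely many other roots.

For $\sigma\in\Sigma$, let $\mathcal Z_\sigma$ be the set of the $p_{a,k}$ with $\Re\pi_a=\sigma$ and $\Re p_{a,k}<\sigma$. We keep only $|k|$ so large that their imaginary parts are separated and of modulus at least $1$. Define
\[
D(\sigma)=\liminf_{\eps\to0^+}\frac1{\log(1/\eps)}\sum_{\substack{p\in\mathcal Z_\sigma\\ \sigma-\Re p>\eps}}(\sigma-\Re p),\qquad D=\max_{\sigma\in\Sigma}D(\sigma),
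\]
with $D=0$ if $\Sigma$ is empty. Writing the points of $\mathcal Z_\sigma$ as $\sigma-\eps_k+i\tau_k$, we see that $D(\sigma)$ is the number $\mathsf D$ of \eqref{dens}.

\begin{proposition}\label{prop:D}
Assume \textup{(C)} and that $g$ has bounded variation. Let $R_a$ be the residue of $H_0^{-1}$ at $\pi_a$. Then $p_{a,k}=\pi_a+i\kappa k+O(1/|k|)$, and
\begin{equation}\label{formula}
D(\sigma)=\liminf_{K\to\infty}\frac1{\log K}\sum_{a:\,\Re\pi_a=\sigma}\ \sum_{|k|\le K}\Big(\Re\tr\big(R_a\,\widehat g(\pi_a+i\kappa k)\big)\Big)^-<+\infty.
\end{equation}
\end{proposition}

\begin{proof}
In vertical strips, $\widehat g$ and $\widehat g\,'$ are $O(1/|p|)$, and $\Delta=\Delta_0-\tr((\adj H_0)\widehat g)+O(|p|^{-2})$. This gives the first assertion, and then
\[
p_{a,k}=\pi_a+i\kappa k+\tr\big(R_a\widehat g(\pi_a+i\kappa k)\big)+O(k^{-2}).
\]
Since $\sigma-\Re p_{a,k}=O(1/|k|)$, replacing the restriction $\sigma-\Re p>\eps$ by $|k|\le1/\eps$ changes the sum defining $D(\sigma)$ by $O(1)$.
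\end{proof}

\begin{theorem}\label{th:critical}
Assume \textup{(a)}, \textup{(b)} and \textup{(C)}, and use the zero-order hold.
\begin{enumerate}
\item If $h$ is nonpathological and $hD<\min(1/2,1/q)$, then System~\eqref{sys} is $L^q$ approximately controllable.
\item Suppose also that $m=1$, that $g$ has bounded variation, and that $\rank[H_0(p),B]=d$ for all $p$. For almost every $h$ with $hD>\max(1/2,1/q)$, System~\eqref{sys} is not $L^q$ approximately controllable.
\end{enumerate}
Under all these assumptions, the critical period in $L^2$ is therefore $h_*=1/(2D)\in(0,+\infty]$, where $D$ is computed from \eqref{formula}.
\end{theorem}

\begin{proof}
1. Density in $L^2$ implies density in $L^q$ for $q<2$, so let $q\ge2$. Suppose that a nonzero adjoint solution $\varphi$ satisfies \eqref{orth}. The function $\int_0^t\varphi B$ vanishes on $h\N$. Its transform $\widehat\psi H^{-1}B/p$ has a pole, by Lemma~\ref{lem:entire}. Let $Y$ be a component whose transform has a pole, and let $\sigma$ be the supremum of the real parts of the poles of $\widehat Y$.

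Choose $\sigma_1<\sigma$ outside $\Sigma\cup\Re\mathcal Z\cup\{0\}$, so close to $\sigma$ that all poles with $\sigma_1<\Re p<\sigma$ belong to $\mathcal Z_\sigma$. Here $\mathcal Z_\sigma=\emptyset$ if $\sigma\notin\Sigma$. On the lines $\Re p=\sigma_1$ and $\Re p=c_++1$, the matrix $H^{-1}$ is bounded and $\widehat\psi$ is in $L^q$, so $\widehat Y$ is integrable. Between these lines, $\widehat Y$ tends to zero on horizontal segments that stay away from the zeros of $\Delta_0$. Shifting the contour in the inversion formula gives
\[
Y(t)=\sum_{\Re p>\sigma_1}P_p(t)e^{pt}+O(e^{\sigma_1t}).
\]
The sum runs over the poles of $\widehat Y$, and the $P_p$ are nonzero polynomials. At a pole $p=p_{a,k}$ the polynomial is a constant, with $|pP_p|\le C|\widehat\psi(p)|$. By (F2), the numbers $pP_p$ form an $\ell^q$ sequence, so the series converges absolutely. We obtain
\begin{equation}\label{series}
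\sum_{\Re p>\sigma_1}P_p(nh)e^{nh(p-\sigma)}=O(r_0^n),\qquad r_0=e^{h(\sigma_1-\sigma)}.
\end{equation}

Suppose that there are poles on $\Re p=\sigma$. Choose one, $p_0$, for which the degree $\nu$ of $P_{p_0}$ is maximal. Multiply \eqref{series} by $n^{-\nu}e^{-nh(p_0-\sigma)}$ and take Ces\`aro means in $n$. The numbers $e^{hp}$ are distinct, so dominated convergence shows that the leading coefficient of $P_{p_0}$ is zero. This is absurd.

Thus all poles in \eqref{series} belong to $\mathcal Z_\sigma$, and there are infinitely many by the definition of $\sigma$. Since $hD(\sigma)<1/q$, Lemma~\ref{lem:unique} says that their coefficients vanish. This is a contradiction.

2. We may assume $D>0$. Choose $\sigma$ with $D(\sigma)=D$, and enumerate $\mathcal Z_\sigma$ as $p_k=\sigma-\eps_k+i\tau_k$. Let $v_k$ be a unit row with $v_kH(p_k)=0$. Any limit point of $(v_k)$ is a left null vector of some $H_0(\pi_a)$. So $|v_kB|\ge c$ after finitely many indices are discarded.

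Proposition~\ref{prop:D} gives \eqref{lattice}. For almost every $h$ with $hD>\max(1/2,1/q)$, take $\gamma$ strictly between these two numbers and $(a_k)$ from Lemma~\ref{lem:exist}. Set
\[
\varphi(t)=\sum_k\frac{p_ka_k}{v_kB}\,v_ke^{p_kt},\qquad t>0.
\]
The coefficients are $O(|\tau_k|^{-\gamma})$, so they belong to $\ell^{\min(2,q)}$. By (F2), $\varphi$ is an adjoint solution. The function $\varphi B$ is the derivative of $Y(t)=\sum a_ke^{p_kt}$, which vanishes on $h\N$. Hence \eqref{orth} holds. Finally $\varphi\ne0$, because $Y(0)=0$ and the transform $\sum a_k/(p-p_k)$ of $Y1_{\R_+}$ has a pole.
\end{proof}

For Equation~\eqref{ex1}, all the assumptions hold. There is one progression, $2\pi i\Z$, with residue $1$, and
\[
\Re\widehat g(2\pi ik)=\frac{c\sin(\pi k/2)}{2\pi k}.
\]
The negative part equals $|c|/(2\pi|k|)$ for $|k|$ in one class modulo $4$, and is zero otherwise. So $D=|c|/(4\pi)$ and $h_*=2\pi/|c|$. If the upper limit $1/4$ of the integral is replaced by $1/2$, the same computation gives $h_*=+\infty$.

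\section{Loss of controllability for incommensurate delays}\label{sec:loss}

Suppose now that $g$ is piecewise polynomial, with finitely many breakpoints. Let $\lambda\in\R^k$ list a basis of the additive group generated by the delays and these breakpoints. A real vector $x$ is \emph{Diophantine} if $|n\cdot x|\ge c|n|^{-C}$ for all nonzero integer vectors $n$. By Liouville's inequality, $\lambda$ is Diophantine if the delays and breakpoints are algebraic. If $\lambda$ is Diophantine, then so is $(\lambda,h)$ for almost every $h$, by the Borel--Cantelli lemma.

\begin{theorem}\label{th:loss}
Assume that $g$ is piecewise polynomial, that $\Sigma$ is infinite, and that $(\lambda,h)$ is Diophantine. For every $B$, every $q\in[1,+\infty)$ and every $\nu\in\N$, System~\eqref{sys} is not $L^q$ approximately controllable with the polynomial hold of order $\nu$ and period $h$.
\end{theorem}

\begin{proof}
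There is $\alpha>0$ such that $\tau(\lambda,h)$ is $CT^{-\alpha}$-dense modulo $2\pi$ as $\tau$ ranges over any interval of length $T$. To see this, integrate the Fourier series of a smooth bump of width $\delta$ and mean $1$ along the orbit. The constant term contributes $T$, and the other terms contribute $O(\delta^{-C})$.

\emph{Step 1: an analytic family of roots.} Integration by parts gives $H(p)=\mathbf H(e^{-p\lambda},1/p)$, where $\mathbf H$ is a Laurent polynomial in its first $k$ variables and a polynomial in the last. Moreover $H_0(p)=\mathbf H(e^{-p\lambda},0)$. Put
\[
\mathcal H(\rho,\vartheta,t)=\mathbf H\Big(e^{-\rho\lambda-i\vartheta},\frac t{i+\rho t}\Big),\qquad\text{so that}\qquad H(\rho+i\tau)=\mathcal H(\rho,\tau\lambda,1/\tau).
\]
Choose zeros $\sigma_n+i\tau_n$ of $\Delta_0$ with distinct $\sigma_n\to\sigma_*$ and with $\tau_n\lambda\to\vartheta_*$ modulo $2\pi$. The function $\det\mathcal H(\cdot,\vartheta_*,0)$ vanishes at $\sigma_*$ and tends to $1$ at $+\infty$. By Weierstrass preparation, the zeros of $\det\mathcal H$ near $(\sigma_*,\vartheta_*,0)$ are those of a square-free monic polynomial $W(\rho;\vartheta,t)$ in $\rho$. Write its discriminant as $t^aE(\vartheta,t)$, with $E(\cdot,0)\not\equiv0$.

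Fix a multiple $b$ of $(\deg W)!$ with $b\alpha\ge2$, and substitute $t=s^b$. Near a point where $E(\vartheta,0)\ne0$, the zeros of $W$ are holomorphic functions of $(\vartheta,s)$. Indeed, the substitution removes their monodromy around $t=0$, and they are bounded.

Suppose that, at $s=0$, the real parts of all these functions were locally constant in real $\vartheta$. The unordered list of real parts of the zeros of $W(\cdot;\vartheta,0)$ is continuous in $\vartheta$. A segment starting at a point where $E(\cdot,0)\ne0$ contains finitely many zeros of $E(\cdot,0)$. So this list would be constant near $\vartheta_*$, contrary to the choice of the $\sigma_n$.

After renumbering the coordinates, there are thus a real point $\vartheta^0$ and a holomorphic germ $\rho(\vartheta,s)$ at $(\vartheta^0,0)$, with values near $\sigma_*$, such that
\[
\det\mathcal H(\rho(\vartheta,s),\vartheta,s^b)=0,\qquad \partial_{\vartheta_1}\Re\rho(\vartheta^0,0)\ne0.
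\]
Linear algebra over the field of meromorphic germs gives a nonzero holomorphic row $v(\vartheta,s)$ in the left kernel of this matrix. Put $w=s^b/(i+\rho s^b)$ and write
\[
\beta:=(wv,w^2v,\dots,w^{\nu+1}v)=\sum_{j=1}^J\beta_j(\vartheta,s)e_j,
\]
where $J\ge1$, the $e_j$ are nonzero constant rows, and the scalar germs $\beta_j$ are linearly independent.

\emph{Step 2: a differential inequality.} Let $\mathcal Z'$ be the set of roots with $|\Re p-\sigma_*|\le1$ and $|p|\ge1$. Let $f(\zeta)$ be any polynomial in $e^\zeta$ with coefficients in $\C^{d(\nu+1)}$. Set $f_j=e_jf$ and
\[
S(f)=\sup\big\{|(a/p,\dots,a/p^{\nu+1})f(hp)|:\ p\in\mathcal Z',\ aH(p)=0,\ |a|\le1\big\}.
\]
All constants below are independent of $f$.

Consider real variables $(\vartheta,\theta,s)$ near $(\vartheta^0,0,0)$. Put $\zeta=h\rho(\vartheta,s)+i\theta$ and $\vartheta'=(\vartheta_2,\dots,\vartheta_k)$. By Step~1, $(\zeta,\vartheta',s)$ are real-analytic coordinates near the base point $(\zeta_0,\vartheta'_0,0)$. In these coordinates, the $\beta_j$ depend only on $(\Re\zeta,\vartheta',s)$. Let
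\[
F=\beta f(\zeta)=\sum_j\beta_jf_j(\zeta).
\]
The operators $\partial_{\overline\zeta}$, $\partial_{\vartheta'}$ and $\partial_s$ annihilate the $f_j$. Since the $\beta_j$ are analytic and linearly independent, there are monomials $L_1,\dots,L_J$ in these operators such that $(L_i\beta_j)$ is invertible at the base point. Let $K$ bound their orders. On a fixed neighbourhood of that point,
\begin{equation}\label{jet}
\max_j|f_j(\zeta)|\le C\max_{l\le K}|\nabla^lF(\zeta,\vartheta',s)|.
\end{equation}

\emph{Step 3: a bound for point evaluations.} A \emph{node} is a point of this neighbourhood for which $s=\tau^{-1/b}$ and $(\vartheta,\theta)\equiv\tau(\lambda,h)$ modulo $2\pi$, for some $\tau>0$. At a node, $p=\rho+i\tau$ belongs to $\mathcal Z'$, $vH(p)=0$, $w=1/p$ and $e^\zeta=e^{hp}$. So $|F|\le CS(f)$ at every node.

Fix a small $R_0>0$. For $|\zeta-\zeta_0|\le R\le R_0$ and small $\eta$, let $\mathcal Q$ be the cube with centre $(\zeta,\vartheta_0',2\eta)$ and half-side $\eta$. For fixed $\delta>0$, a subinterval of $[\eta,3\eta]$ of length $\delta\eta$ corresponds to an interval of $\tau$ of length at least $c\delta\eta^{-b}$. On it, the orbit is $O(\eta^2)$-dense. The nodes in $\mathcal Q$ are therefore $o(\eta)$-dense in $\mathcal Q$ as $\eta\to0$, uniformly in $\zeta$.

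Let $P$ be the Taylor polynomial of $F$ of degree $2K+1$ at the centre of $\mathcal Q$. For small $\eta$, Markov's inequality shows that $\sup_{\mathcal Q}|P|$ is at most twice its supremum on the nodes of $\mathcal Q$. It also bounds the derivatives of $P$ of order at most $K$ by $C\eta^{-K}\sup_{\mathcal Q}|P|$. With \eqref{jet}, this gives
\[
\max_j|f_j(\zeta)|\le C\eta^{-K}\Big(S(f)+\eta^{2K+2}\sup_{\mathcal Q}|\nabla^{2K+2}F|\Big).
\]
Put $\mathfrak m(R)=\max_j\max_{|\zeta-\zeta_0|\le R}|f_j(\zeta)|$. By Cauchy's estimates, the last supremum is at most $C\eta^{-K-1}\mathfrak m(R+\sqrt\eta)$. Thus
\[
\mathfrak m(R)\le C\eta^{-K}S(f)+C\eta\,\mathfrak m(R+\sqrt\eta),\qquad R\le R_0.
\]
Iterate from $R=R_0/2$ with $\eta_i=4^{-i}\eta_0$, where $\eta_0$ is small and $\sum\sqrt{\eta_i}\le R_0/2$. The products $\prod_{l<i}(C\eta_l)$ decay faster than any geometric sequence, and $\mathfrak m(R_0)$ is finite. Hence
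\begin{equation}\label{bpe}
\mathfrak m(R_0/2)\le CS(f)\sum_{i\ge0}\eta_i^{-K}\prod_{l<i}(C\eta_l)\le CS(f).
\end{equation}

\emph{Step 4: the adjoint solution.} Choose $\zeta_1$ with $|\zeta_1-\zeta_0|\le R_0/2$ and $e^{\zeta_1}\ne e^{hp}$ for all $p\in\mathcal Z$. The quantity $S(f)$ is a supremum norm on the $c_0$-sum of the duals of the left kernels of $H(p)$, $p\in\mathcal Z'$. By \eqref{bpe} and the Hahn--Banach theorem, there are rows $b_p$ with $b_pH(p)=0$ and $\sum|b_p|<\infty$ such that
\[
e_1f(\zeta_1)=\sum_{p\in\mathcal Z'}(b_p/p,\dots,b_p/p^{\nu+1})f(hp)\qquad\text{for all }f.
\]
They are not all zero. Apply this identity to $(e^\zeta-e^{\zeta_1})f(\zeta)$. The rows $a_p=(e^{hp}-e^{\zeta_1})b_p$ are summable, are not all zero, and satisfy
\[
\sum_pa_pp^{-j}e^{nhp}=0,\qquad n\in\N,\quad 1\le j\le\nu+1.
\]
The function $\varphi=1_{\R_+}\sum a_pe^{pt}$ is a locally bounded adjoint solution. It is nonzero because its Laplace transform has a pole. Its successive primitives $\sum a_pp^{-j}e^{pt}$, $1\le j\le\nu+1$, vanish on $h\N$. By integration by parts, $\varphi$ is orthogonal to all polynomials of degree at most $\nu$ on each sampling interval. So \eqref{orth} holds for every $B$, and Proposition~\ref{prop:dual} concludes the proof.
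\end{proof}

\begin{remark}
For nonpathological $h$, the closure of the reachable space has infinite codimension in Theorem~\ref{th:critical}(2) and in Theorem~\ref{th:loss}. Indeed, all the functions $\varphi(\cdot+nh)1_{\R_+}$ satisfy \eqref{orth}. A linear relation between them would leave only finitely many nonzero coefficients in the null series, which a Vandermonde determinant excludes.
\end{remark}

We end with the example of \cite{F1},
\begin{equation}\label{ex2}
x(t)=a_1x(t-1)+a_2x(t-\pi)+\int_0^\pi x(t-s)\,ds+bu(t),\qquad a_1a_2b\ne0.
\end{equation}

\begin{proposition}
For almost every $h>0$ and every $q\in[1,+\infty)$, Equation~\eqref{ex2} is $L^q$ approximately controllable with a Baire-generic hold function of period $h$, but with no polynomial hold of period $h$.
\end{proposition}

\begin{proof}
Conditions (a) and (b) hold, so Theorem~\ref{th:generic} applies. The vector $\lambda=(1,\pi)$ is Diophantine \cite{Ma}. The function $\Delta_0(p)=1-a_1e^{-p}-a_2e^{-\pi p}$ has infinitely many zeros. On a vertical line its three terms have fixed moduli, so $\Delta_0(p)=0$ allows at most two values of $(e^{-p},e^{-\pi p})$. Each value determines $p$, since $\pi$ is irrational. Thus $\Sigma$ is infinite, and Theorem~\ref{th:loss} applies.
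\end{proof}

\section{Conclusion}

For difference delay equations, the Hautus test, the completeness of eigenfunctions and the absence of aliasing do not guarantee controllability by piecewise constant inputs. The distribution of the real parts of the roots also matters. It gives the critical period $1/(2D)$ in the setting of Theorem~\ref{th:critical}, and it rules out almost every period in the setting of Theorem~\ref{th:loss}. Under (a) and (b), and outside a countable set of periods, an arbitrarily small $L^q$ change of the hold function restores controllability.

Several cases remain open. The two bounds of Theorem~\ref{th:critical} coincide only for $q=2$, and their sharpness is proved only for one input. We have not treated the zero-order hold at $h=h_*$, for commensurate delays with multiple zeros of $\Delta_0$, or for incommensurate delays with $\Sigma$ finite. Theorem~\ref{th:loss} also leaves out the periods that depend rationally on the delays.

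\end{document}
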